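# Nearly Equal Demands in Cost-Preserving Single-Source Unsplittable Flows: A Jump at Equality and a Planar Lower Bound of 3 − √3

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional single-source flow $\mathbf x$ with equal demands $D$ can be made unsplittable at no extra cost while every arc load grows by at most $CD$, with $C=1$. We ask whether this constant survives a small perturbation of the demands, and show that it does not. For every $0<\varepsilon\le 1/6$, planar instances with only the two demand values $1$ and $1-\varepsilon$ force $C\ge 3-\sqrt3-\varepsilon$. The optimal constant is therefore discontinuous at equal demands, and the planar lower bound rises from $1.1735$ to $3-\sqrt3=1.2679\ldots$ The jump takes $\Theta(1/\varepsilon)$ terminals. For the graphs and costs that we use, crossing spines with the cardinality cost, the two-value constant tends to exactly $3-\sqrt3$.

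For two demand values $d<D$ in any acyclic digraph, we lower the known additive bound $D+d$ to $D+d-\gcd(d,D)$. The same bound holds for column-weighted totally unimodular matrices, where we prove it optimal for every pair $d<D$. It follows that the factor $2$ in the interval-discrepancy theorem behind the planar upper bound cannot be reduced. We do not claim that flows attain the gcd bound.

## 1 Introduction

**Problem setting and current results.** In the *single-source unsplittable flow* problem, a fractional flow $\mathbf x$ delivers demands $d_1,\dots,d_k\le D$ from a source to $k$ terminals. We wish to replace it by a routing $\mathbf y$ that serves each terminal along one path. Dinitz, Garg, and Goemans [3] achieved $\mathbf y\le\mathbf x+D\mathbf 1$. Goemans conjectured that one can also have $\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x$ for given costs $\mathbf c\ge\mathbf 0$, and Rybin [12] refuted this. The object of study has since become the least $C$ for which cost preservation is compatible with $\mathbf y\le\mathbf x+CD\mathbf 1$.

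Nikolenko [7] bounds $C$ through the arithmetic of the demand values. He represents $\mathbf x$ as the mean of a random routing, an *exact-mean decomposition*, and pays once for each divisibility chain of values. A single value gives $C=1$. The two values $1$ and $1-\varepsilon$ give only $C\le2-\varepsilon$, however small $\varepsilon$ is.

It is natural to suspect that this second charge is an artifact. Demands that agree to many digits ought to behave like equal demands, and for a fixed number of terminals they do. This leads to our question:

> *Does the optimal cost-preserving constant tend to $1$ when the ratio of the demands tends to $1$?*

The answer is no, already for two values on a planar graph.

**The idea of this work.** Call a terminal *heavy* if its demand is $1$ and *light* if its demand is $1-\varepsilon$. Give every terminal one free path and one path of total cost one. A cost-preserving routing must then put at least as many terminals on free paths as $\mathbf x$ does.

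With equal demands, rounding this number up adds less than one unit of load. With two values, each light terminal that is traded for a heavy one adds a further $\varepsilon$, and $\Theta(1/\varepsilon)$ trades add a constant. We arrange the loads so that light terminals carry a large fractional share, yet a cost-preserving routing cannot use even one of them without a large overload.

**Our contributions.** Let $C(\varepsilon)$ be the optimal constant for demands in $\{1-\varepsilon,1\}$. Items 1–3 assume $0<\varepsilon\le1/6$.

1. **A jump at equality.** We prove $C(\varepsilon)\ge3-\sqrt3-\varepsilon$, using planar graphs with two paths per terminal (Corollary 4.2). The planar constant is therefore at least $1.2679$. The best previous bound known to us is $1.1735$ [7].

2. **The onset of the jump.** With at most $k\ge3$ terminals, the excess of the two-value constant over $1$ is $\min\{1,(k-1)\varepsilon\}$ up to a factor of $12$. The multiplicative loss incurred by rounding demands down is also of optimal order (Theorem 4.3).

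3. **A matching ceiling.** On crossing spines with the cardinality cost, demands in $\{1-\varepsilon,1\}$ never need more than $3-\sqrt3+\varepsilon$ (Theorem 5.1). The limit for this class is thus exactly $3-\sqrt3$.

4. **The gcd bound.** Any two values $d<D$ admit exact-mean decompositions of radius $D+d-\gcd(d,D)$, both for flows and for totally unimodular matrices (Theorem 6.1). Matrices whose rows are all intervals attain this radius in the supremum (Theorem 6.2).

| Setting | Previously | This paper |
|---|---|---|
| values $1,1-\varepsilon$, as $\varepsilon\to0$ | $1\le C\le2$ | $C\ge3-\sqrt3$ |
| planar digraphs | $1.1735\le C\le2$ | $C\ge1.2679$ |
| two values $d<D$ | $CD\le D+d$ | $CD\le D+d-\gcd(d,D)$ |
| interval discrepancy with costs | at most $2D$ | the factor $2$ is optimal |

Table 1: Summary of the bounds.

Our lower bound is smaller than the bound $1.2826$ known for unrestricted graphs and demands [2, 9]. Its content is that it needs only planarity and two values whose ratio is arbitrarily close to one.

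**AI use.** This paper was written by an AI model, Claude. None of its proofs depends on a computer calculation.

Section 2 discusses earlier work and Section 3 sets up notation. Section 4 constructs the lower bound, and Section 5 proves that it is asymptotically sharp within its class. Section 6 treats arbitrary pairs of values. Section 7 lists open problems.

## 2 Related work

**Structured demands.** Skutella [14] proved Goemans' conjecture for divisibility chains and introduced the method of rounding demands down. Morell and Skutella [6] added lower bounds on the loads for chains. Nikolenko [7] composes such decompositions over a partition of the values, which gives the bound $D+d$ for two values. He also reduces the existence of a universal constant to demands lying in one window of bounded ratio. For arbitrary demands, Kumar and Swamy [5] obtain $C=O(\log k)$. We know of no constant upper bound.

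**Structured graphs.** The conjecture holds for series-parallel digraphs [1]. For planar acyclic digraphs, Traub, Vargas Koch, and Zenklusen [15] obtain two-sided error $D$ without costs and $2D$ with costs. Their first result shows that the jump in our instances is caused by the costs.

**Lower bounds.** Rybin's instance has three terminals, and its topology is analysed in [4]. Larger instances appear in [10, 8, 9, 2]. We take the format of a directed spine with two exits per terminal from this line of work, along with the cardinality cost (see [7, Proposition 8.3]). The three-terminal member of our family is the triangle of [8] and [7, Theorem 8.14]. To our knowledge, the family for more terminals and the limit $\varepsilon\to0$ have not been considered.

**Techniques.** Pairwise crossing demands, and greedy choices that hold prefix sums inside a window, are classical in ring loading [13]. Lemma 5.2 repeatedly cancels the smallest oscillation of a sequence, as in rainflow counting [11].

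## 3 Preliminaries

### 3.1 Setting

All digraphs are acyclic, and all terminals are sinks. A *routing* selects one path from the source to each terminal, and $y_a$ is the total demand sent through arc $a$. The *error* on $a$ is $y_a-x_a$, and the *overload* of the routing is its largest error. A routing is *cost-preserving* if $\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x$.

Let $C(\varepsilon)$ be the infimum of all $C$ such that every instance with demands in $\{1-\varepsilon,1\}$ and costs $\mathbf c\ge\mathbf0$ has a cost-preserving routing of overload at most $C$. Define $C_k(\varepsilon)$ in the same way for instances with at most $k$ terminals.

Following [7], a *two-sided exact-mean decomposition of radius $\rho$* is a random routing $\mathbf Y$ inside the support of $\mathbf x$ with $\mathbb E\mathbf Y=\mathbf x$ and $|\mathbf Y-\mathbf x|\le\rho\mathbf1$. For any costs, one of its outcomes is cost-preserving.

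### 3.2 Two known tools

The first tool is integrality. Part (a) is the Hoffman–Kruskal theorem applied to a box of floors and ceilings. Part (b) is its network form, as in the proof of [7, Lemma 3.2].

**Lemma 3.1.**

(a) *If $A$ is totally unimodular, then every real vector $\mathbf p$ is the mean of integer vectors $\mathbf w$ with $\lfloor\mathbf p\rfloor\le\mathbf w\le\lceil\mathbf p\rceil$ and $\lfloor A\mathbf p\rfloor\le A\mathbf w\le\lceil A\mathbf p\rceil$.*

(b) *If all demands are integer multiples of $v$, then $\mathbf x$ is the mean of feasible flows $\mathbf x'$ with $x'_a\in\{v\lfloor x_a/v\rfloor,\ v\lceil x_a/v\rceil\}$. Each $\mathbf x'$ splits into paths of value $v$. In particular, it is a routing when all demands equal $v$.*

The second tool is Skutella's stripping argument [14], in the form given in [7, Lemma 6.1].

**Lemma 3.2.** *Let $\mathbf c\ge\mathbf 0$ and $0<\bar d_i\le d_i$. There is a flow $\bar{\mathbf x}\le\mathbf x$ for the demands $\bar d_i$ such that all paths $P_i$ to the terminals in the support of $\bar{\mathbf x}$ satisfy*
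$$\sum_i(d_i-\bar d_i)\,c(P_i)\le\mathbf c^{\mathsf T}(\mathbf x-\bar{\mathbf x}).$$

### 3.3 Crossing spines

The *crossing spine* with $k$ terminals consists of the directed path
$$s=a_1\to a_2\to\dots\to a_k\to b_1\to b_2\to\dots\to b_k$$
together with an *early exit* $a_i\to t_i$ and a *late exit* $b_i\to t_i$ for each $i$. Each terminal has exactly two paths. Any two of the intervals $[a_i,b_i]$ cross, but the graph is planar, as Figure 1 shows.

```
 a1 ---> a2 ---> a3 ---> ... ---> ak ----+
 |       |       |                |      |
 v       v       v                v      |
 t1      t2      t3               tk     |
 ^       ^       ^                ^      |
 |       |       |                |      |
 b1 ---> b2 ---> b3 ---> ... ---> bk     |
 ^                                       |
 +---------------------------------------+
```

Figure 1: A crossing spine is a ladder with one extra arc in its outer face.

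A flow is specified by the *shares* $f_i\in[0,1]$ of the demands that use the late exits. We call $d_if_i$ the *late load* of terminal $i$. A routing is specified by the set $F$ of terminals that use their late exits. We call these terminals *selected* and write $\mathbf z$ for the indicator vector of $F$. Put
$$X_i=\sum_{j\le i}d_j(z_j-f_j),\qquad X_0=0.$$

The error on $a_ia_{i+1}$ is $X_i$, the error on $a_kb_1$ is $X_k$, and the error on $b_ib_{i+1}$ is $X_k-X_i$. So the spine measures every prefix and every suffix of the terminal sequence. The error on an exit is at most $D$.

The *cardinality cost* puts $1/d_i$ on the early exit of terminal $i$ and zero on all other arcs. A routing then costs $k-|F|$, while the flow costs $k-\sum_if_i$. Hence
$$F\text{ is cost-preserving}\iff|F|\ge\sum_if_i.\tag{1}$$

## 4 The jump at equal demands

### 4.1 The alternating family

For an integer $n\ge1$ and $\varepsilon>0$, define
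$$\alpha_n(\varepsilon)=\frac{n\varepsilon\,\bigl(2-(n+3)\varepsilon\bigr)}{2\bigl(1+(n-1)\varepsilon\bigr)}.$$

**Theorem 4.1** (alternating family). *Suppose that $(n+1)\varepsilon\le\sqrt3-1$ and $0<\alpha<\alpha_n(\varepsilon)$. There is a crossing spine with $2n+1$ terminals and demands in $\{1-\varepsilon,1\}$ in which every routing that preserves the cardinality cost has overload at least $1+\alpha$.*

*Proof.* Put $T=n\varepsilon$. Since $(2-T-3\varepsilon)(1+T)\le(2-T)(1+T-\varepsilon)$, we have
$$\alpha_n(\varepsilon)\le\frac{T(2-T)}{2(1+T)}=2-\sqrt3-\frac{(\sqrt3-1-T)^2}{2(1+T)}.\tag{2}$$
Therefore the numbers
$$\sigma_j=1-\alpha-(j+1)\varepsilon,\qquad j=1,\dots,n,$$
lie strictly between $0$ and $1-\varepsilon$.

Order the terminals as $H_0,L_1,H_1,\dots,L_n,H_n$, with every $H_j$ heavy and every $L_j$ light. Assign late loads as follows.

| terminal | $H_0$ | $L_j$ for $1\le j\le n$ | $H_j$ for $1\le j<n$ | $H_n$ |
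|---|---|---|---|---|
| late load | $\varepsilon$ | $\sigma_j$ | $1-\sigma_j$ | $n\varepsilon$ |

Each late load is smaller than the corresponding demand, so this defines a flow. The terminals before $L_j$ have total late load $j-1+\varepsilon$. It follows that the late load is

- $n-\alpha$ on the whole sequence;
- $j-j\varepsilon-\alpha$ on the prefix ending with $L_j$;
- $n+1-j-\varepsilon-\alpha$ on the suffix starting with $L_j$.

The share of $L_j$ exceeds its late load by $\varepsilon\sigma_j/(1-\varepsilon)$. Using $\sum_j\sigma_j=n(1-\alpha)-\varepsilon n(n+3)/2$, we obtain
$$\sum_if_i-n=-\alpha+\frac{\varepsilon}{1-\varepsilon}\sum_j\sigma_j=\frac{1+(n-1)\varepsilon}{1-\varepsilon}\bigl(\alpha_n(\varepsilon)-\alpha\bigr)>0.$$
By (1), every cost-preserving set $F$ has at least $n+1$ members.

If $F$ contains no light terminal, its demand is $n+1$. The error on the whole sequence is then $1+\alpha$.

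Otherwise let $L_j$ be the last light terminal in $F$. There are two cases.

- At least $j+1$ members of $F$ lie in the prefix ending with $L_j$. At most $j$ of them are light, so their demand is at least $j+1-j\varepsilon$. The error on this prefix is at least $1+\alpha$.
- At least $n+1-j$ members of $F$ lie after $L_j$. All of them are heavy, so together with $L_j$ their demand is at least $n+2-j-\varepsilon$. The error on the suffix starting with $L_j$ is at least $1+\alpha$. $\square$

For $n=1$ we get $1+\alpha_1=1+\varepsilon(1-2\varepsilon)$, whose maximum is the triangle value $9/8$.

The case $n=3$, $\varepsilon=1/7$ already passes the planar bound of [7]. Take $\alpha=13/70$ and scale by $70$:

| terminal | $H_0$ | $L_1$ | $H_1$ | $L_2$ | $H_2$ | $L_3$ | $H_3$ |
|---|---|---|---|---|---|---|---|
| demand | 70 | 60 | 70 | 60 | 70 | 60 | 70 |
| late load | 10 | 37 | 33 | 27 | 43 | 17 | 30 |

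The shares sum to $116/70+81/60>3$, so four terminals must be selected. The four heavy ones have error $280-197=83$. If the last selected light terminal is $L_1$, $L_2$, or $L_3$, the two cases of the proof give
$$130-47=270-187,\qquad190-107=200-117,\qquad250-167=130-47,$$
respectively. All of these equal $83$, and $83/70>1.185$.

**Corollary 4.2** (the jump). *For $0<\varepsilon\le1/6$, crossing spines with the cardinality cost force*
$$C(\varepsilon)\ge3-\sqrt3-\varepsilon.$$
*In particular, the optimal constant for planar digraphs is at least $3-\sqrt3$. So is the optimal constant for demands in any interval $[1-\delta,1]$ with $0<\delta<1$.*

*Proof.* Let $n_0$ be the largest integer with $(n_0+1)\varepsilon\le\sqrt3-1$, and put $T=n_0\varepsilon$. Then $n_0\ge1$ and $0<\sqrt3-1-T<2\varepsilon$. By the identity in (2),
$$\alpha_{n_0}(\varepsilon)\ge\frac{T(2-T-3\varepsilon)}{2(1+T)}\ge2-\sqrt3-\varepsilon\cdot\frac{4\varepsilon+3T}{2+2T}\ge2-\sqrt3-\varepsilon.$$
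Apply Theorem 4.1 with $\alpha$ approaching $\alpha_{n_0}(\varepsilon)$. For the last two claims, let $\varepsilon\to0$. $\square$

### 4.2 How many terminals the jump needs

The number of terminals in Corollary 4.2 grows like $1/\varepsilon$. The next theorem shows that this is necessary. Its upper bounds are direct applications of Skutella's method.

**Theorem 4.3** (onset). *Let $0<\varepsilon\le1/6$.*

(a) *For $k\ge3$ and $\mu=\min\{1,(k-1)\varepsilon\}$, we have $\mu/12\le C_k(\varepsilon)-1\le\mu$.*

(b) *Every instance with demands in $[1-\varepsilon,1]$ has a cost-preserving routing with $\mathbf y\le\mathbf x/(1-\varepsilon)+\mathbf1$. Some planar instance with demands in $\{1-\varepsilon,1\}$ has none with $\mathbf y\le(1+\varepsilon/15)\mathbf x+\mathbf1$.*

*Proof.* Lower all demands to $1-\varepsilon$ by Lemma 3.2. By Lemma 3.1(b), the resulting flow $\bar{\mathbf x}$ has a routing of no greater cost that uses each arc $a$ for $N_a\le\lceil\bar x_a/(1-\varepsilon)\rceil$ terminals. Restore the demands on these paths. Lemma 3.2 shows that the result is cost-preserving for $\mathbf x$.

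We have $y_a\le N_a$ and $x_a\ge(1-\varepsilon)(N_a-1)$. This proves the first half of (b). It also gives
$$y_a-x_a\le1+\varepsilon(N_a-1)\le1+(k-1)\varepsilon.$$
Together with the bound $C(\varepsilon)\le2-\varepsilon$ from [7, Corollary 4.4], this is the upper bound in (a).

For the lower bound in (a), take $n=\min\{\lfloor(k-1)/2\rfloor,n_0\}$. Since $n_0\varepsilon>1/3$ and $\lfloor(k-1)/2\rfloor\ge(k-1)/3$, we have $n\varepsilon\ge\mu/3$. Moreover $(n+3)\varepsilon<1.07$ and $1+(n-1)\varepsilon<1.74$. Hence $\alpha_n(\varepsilon)\ge n\varepsilon/4\ge\mu/12$, and Theorem 4.1 applies.

For the second half of (b), take $n=n_0$ and $\alpha=1/10$, which is below $2-\sqrt3-1/6$. Every load is at most $2n_0+1<3/(2\varepsilon)$, so $\varepsilon x_a/15<1/10$. Theorem 4.1 rules out the stated bound. $\square$

*Remark 1.* The limits in $k$ and $\varepsilon$ do not commute. For fixed $k$, the excess over $1$ vanishes as $\varepsilon\to0$. This is why the jump cannot be seen on any fixed graph.

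## 5 A matching ceiling for crossing spines

We now show that no other arrangement of heavy and light terminals gives a larger limit on these graphs with this cost.

**Theorem 5.1** (cardinality ceiling). *Let $0<\varepsilon\le1/6$. Every crossing spine with demands in $\{1-\varepsilon,1\}$ has a routing with $|F|\ge\sum_if_i$ and overload at most $3-\sqrt3+\varepsilon$.*

The proof runs a greedy rule in a window of random width. A wider window admits more light terminals, but it forces $X_k$ to be lower. The constant $3-\sqrt3$ is where these two effects balance. To count the light terminals that the rule omits, we need an inequality about oscillations.

### 5.1 An oscillation inequality

Let $\Gamma_0,\dots,\Gamma_k$ be real numbers and let $u\in[0,1]$. A *$u$-zigzag* is a list of indices $p_1<q_1<\dots<p_m<q_m$ such that
$$\Gamma_{q_j}-\Gamma_{p_j}>u\quad(j\le m),\qquad\Gamma_{q_j}-\Gamma_{p_{j+1}}>u\quad(j<m).$$
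Its *value* is $\sum_j\lceil\Gamma_{q_j}-\Gamma_{p_j}-u\rceil$. Let $M(u)$ be the largest value of a $u$-zigzag, where the empty list has value zero.

**Lemma 5.2.** $\displaystyle\int_0^1M(u)\,du\le\sum_{i=1}^k(\Gamma_i-\Gamma_{i-1})_+$.

*Proof.* Move each $q_j$ to a maximum of $\Gamma$ between its neighbours in the list, and then each $p_j$ to a minimum. This can only increase the differences. We may therefore assume that the sequence consists of alternating valleys and peaks $P_1,Q_1,\dots,P_N,Q_N$, and that zigzags run from valleys to peaks. Let $r_1,\dots,r_N$ be the heights of the ascents, and let $\delta_1,\dots,\delta_{N-1}$ be the depths of the descents between them.

We prove the following by induction on $N$. If $w\in[0,1]$ is at most every $r_j$ and every $\delta_j$, then
$$\int_w^1M(u)\,du\le\sum_j\int_w^1\lceil r_j-u\rceil\,du.\tag{3}$$
The lemma is the case $w=0$, because $\int_0^1\lceil r-u\rceil\,du=r$. For $N=0$ there is nothing to prove.

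Let $w'$ be the minimum of $1$, the $r_j$, and the $\delta_j$. Suppose first that $u<w'$. Every descent is deeper than $u$, so a rise from $P_i$ to $Q_j$ exceeds $u$ by at most $\sum_{l=i}^j(r_l-u)$. Different rises of a zigzag contain different ascents. By subadditivity of the ceiling, $M(u)\le\sum_j\lceil r_j-u\rceil$. This settles the range $[w,w')$, and we are done if $w'=1$.

Otherwise choose an ascent or descent of size $w'$ and delete its two endpoints. We claim that $M(u)$ does not decrease for $u\ge w'$. A $u$-zigzag uses at most one of the deleted points, because they are adjacent and differ by at most $u$. If it uses one, substitute as follows.

- For a deleted descent $Q_jP_{j+1}$, replace $Q_j$ by $Q_{j+1}$, or replace $P_{j+1}$ by $P_j$.
- For a deleted ascent $P_jQ_j$, replace $P_j$ by $P_{j+1}$, or replace $Q_j$ by $Q_{j-1}$. The substitute exists because the zigzag's rise continues beyond the deleted ascent.

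The order of the list is preserved. Since $w'$ is minimal, a substitute peak is at least as high as the original, and a substitute valley is at least as low. This proves the claim.

The new sequence has $N-1$ ascents, and all its ascents and descents have size at least $w'$. Apply the induction hypothesis with $w'$. It remains to check that the right side of (3), taken over $[w',1]$, has not increased. Deleting an ascent removes a nonnegative term. Deleting a descent replaces two heights $r,r'$ by the single height $r+r'-w'$. For $x\ge0$, put
$$\psi(x)=\int_{w'}^1\lceil x+w'-u\rceil\,du=\bigl|[0,x]\cap(\mathbb Z+[0,1-w'])\bigr|.$$
Among intervals of length $x$, the interval $[0,x]$ meets $\mathbb Z+[0,1-w']$ in the largest measure. Hence $\psi$ is subadditive, and
$$\psi(r+r'-2w')\le\psi(r-w')+\psi(r'-w').$$
This is the required comparison. $\square$

### 5.2 Proof of the ceiling

Put $d=1-\varepsilon$, $\alpha=2-\sqrt3+\varepsilon$, and $C=1+\alpha$. Let $\mathcal L$ be the set of light terminals. For $u\in[0,1]$, put $v=(u-\alpha)_+$ and $h_i=X_i+v$. Note that $h_0=v\le1-\alpha\le d$.

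**The greedy rule.** Process the terminals in order.

- Select a light terminal unless this would make $h_i>1+u$.
- Select a heavy terminal only if omitting it would make $h_i<0$.

After an omitted light terminal we have $h_i>1+u-d>u$. After a selected heavy terminal we have $h_i<1$. By induction, $0\le h_i\le1+u$ throughout. Since $u-v\le\alpha$, this gives
$$-v\le X_i\le C\qquad\text{for all }i.\tag{4}$$

**Counting omissions.** Let $\Gamma_0=0$. Let $\Gamma$ rise by $1-f_i$ at a light terminal and fall by $f_i/d$ at a heavy one. The increment of $h$ is $d$ times that of $\Gamma$, with a correction of $-d$ at each omitted light terminal and $+1$ at each selected heavy one.

Cut the sequence into runs at the selected heavy terminals. Each run starts at an index $p$ with $h_p\le1$. Suppose that a run omits $m\ge1$ light terminals, the last one at index $q$. That omission means
$$h_p+d(\Gamma_q-\Gamma_p)-(m-1)d>1+u.$$
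Therefore $\Gamma_q-\Gamma_p-u>m-1$. In particular, $\Gamma_q-\Gamma_p>u$ and $m\le\lceil\Gamma_q-\Gamma_p-u\rceil$.

Let $p'$ be the start of the next run that has an omission. Between $q$ and $p'$ no light terminal is omitted, and at least one heavy terminal is selected. Thus
$$1>h_{p'}\ge h_q+d(\Gamma_{p'}-\Gamma_q)+1.$$
Since $h_q>u$, we get $\Gamma_q-\Gamma_{p'}>u$.

The pairs $(p,q)$ therefore form a $u$-zigzag, and the rule omits at most $M(u)$ light terminals. Choose $u$ uniformly from $[0,1]$. By Lemma 5.2, the expected number of omissions is at most $\sum_{i\in\mathcal L}(1-f_i)$. Equivalently,
$$\mathbb E\,|F\cap\mathcal L|\ge\sum_{i\in\mathcal L}f_i.\tag{5}$$

**Adjusting the endpoint.** We modify $F$ so that $C-v-1<X_k\le C-v$ while (4) continues to hold.

If $X_k>C-v$, remove the last selected terminal. Since $v\le d$, the new $X_k$ lies in the desired interval. The sequence $X$ is nonincreasing from the removed terminal onward, and it ends above $-v$. So (4) persists.

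If $X_k\le C-v-1$, repeatedly add the last unselected terminal until $X_k$ enters the interval or no unselected terminal remains. After each addition, $X$ is nondecreasing from the added terminal onward and ends at or below $C-v$. Again (4) persists.

In all cases, the prefix errors are at most $C$, and the suffix errors satisfy $X_k-X_i\le(C-v)+v=C$. So the overload is at most $C$. If some $u$ leads to every terminal being selected, that routing proves the theorem. Assume that this never happens.

**Averaging.** Since $1-d_i$ equals $\varepsilon$ on $\mathcal L$ and zero elsewhere,
$$|F|-\sum_if_i=X_k+\varepsilon\Bigl(|F\cap\mathcal L|-\sum_{i\in\mathcal L}f_i\Bigr).$$
The adjustment removed at most one light terminal. Combining (5) with $X_k>\alpha-v$ and $\mathbb Ev=(1-\alpha)^2/2$ gives
$$\mathbb E|F|-\sum_if_i\ \ge\ \alpha-\frac{(1-\alpha)^2}{2}-\varepsilon\ \ge\ 2-\sqrt3-\frac{(\sqrt3-1)^2}{2}=0.$$
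Hence some $u$ yields $|F|\ge\sum_if_i$. $\square$

Together, Corollary 4.2 and Theorem 5.1 place the constant of this class within $\varepsilon$ of $3-\sqrt3$.

## 6 Two arbitrary values: the gcd bound

For reals $0<d<D$, let $g=\gcd(d,D)$ be the largest number of which both are integer multiples. If $d/D$ is irrational, put $g=0$.

We consider flows and matrices together. Given a matrix $A$, column weights $d_i$, and shares $\mathbf f\in[0,1]^k$, the *error* of $\mathbf z\in\{0,1\}^k$ in row $r$ is $\sum_iA_{ri}d_i(z_i-f_i)$. Flows with exactly two paths per terminal give totally unimodular matrices in this way [7, Lemma 8.10].

### 6.1 The upper bound

**Theorem 6.1** (gcd bound). *Suppose that all demands, or all column weights, lie in $\{d,D\}$.*

(a) *Every feasible flow has a two-sided exact-mean decomposition of radius $D+d-g$.*

(b) *If $A$ is totally unimodular, there is a random $\mathbf z\in\{0,1\}^k$ with mean $\mathbf f$ whose row errors all have absolute value at most $D+d-g$.*

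*Proof.* For $g=0$, round the two classes separately by Lemma 3.1 and add the errors, as in [7]. For $g>0$, we first round both classes jointly to multiples of $g$. This is the same first step as in the argument for divisibility chains [6, 14].

(a) By Lemma 3.1(b), $\mathbf x$ is the mean of flows $\mathbf x'$ that split into paths of value $g$ and satisfy $|\mathbf x'-\mathbf x|\le g\mathbf1$. Group these paths by the demand of their terminal. This writes $\mathbf x'=\mathbf x^d+\mathbf x^D$, with both summands in multiples of $g$.

For $v\in\{d,D\}$, apply Lemma 3.1(b) to $\mathbf x^v$ with unit $v$. The change on each arc is a multiple of $g$ and is smaller than $v$ in absolute value. It is therefore at most $v-g$. Every step preserves the mean and stays inside the support, and the total change is at most $g+(d-g)+(D-g)$.

(b) Apply Lemma 3.1(a) to $p_i=d_if_i/g$, and set $f'_i=gw_i/d_i\in[0,1]$. This changes each weighted row sum by at most $g$. Then apply Lemma 3.1(a) to $\mathbf f'$ on the columns of each weight $v$ separately. As in (a), each class changes a weighted row sum by at most $v-g$. $\square$

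For example, Rybin's instance uses the demands $10$ and $15$. For all instances with these two values, the bound of [7] is $C\le5/3$, and Theorem 6.1 gives $C\le4/3$.

### 6.2 Optimality for totally unimodular matrices

Let $I_k$ be the matrix whose rows are the indicator vectors of all intervals of $\{1,\dots,k\}$. The ones in each row are consecutive, so $I_k$ is totally unimodular. In the notation of Section 3.3, its row errors are the differences $X_j-X_i$ with $i<j$.

**Theorem 6.2** (sharpness). *Let $0<d<D$ and $0\le\rho<D+d-g$. There are $k$, weights in $\{d,D\}$, shares $\mathbf f$, and a linear function $\pi$ with the following property. Every $\mathbf z\in\{0,1\}^k$ whose errors in $I_k$ are all at most $\rho$ satisfies $\pi(\mathbf z)<\pi(\mathbf f)$.*

*Thus the radius in Theorem 6.1(b) is optimal for every pair $d<D$, even if only upper bounds on the errors are required.*

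*Proof.* Choose $0<\sigma<d$ with $\rho+3\sigma\le D+d-g$. Choose $q$ such that the residues of $0,d,\dots,(q-1)d$ leave no gap longer than $g+\sigma$ on the circle $\mathbb R/D\mathbb Z$. If $g>0$, then $q=D/g$ works. If $g=0$, such a $q$ exists because the multiples of $d$ are dense on the circle.

The sequence consists of $n$ copies of one pair: a column of weight $d$ and share $\sigma/d$, followed by a column of weight $D$ and share $1-\sigma/D$. Each pair has fractional load exactly $D$.

Let $\mathbf z$ have all errors at most $\rho$, and suppose that it selects $L$ columns of weight $d$. Let $U_j$ be the value of $X$ immediately before the $j$th of these columns. Then
$$U_j\equiv(j-1)d\pmod D.$$

Put $\mu_j=\min\{0,U_1,\dots,U_j\}$, with $\mu_0=0$. Immediately after the $j$th of these columns, $X$ equals $U_j+d-\sigma$. This exceeds the earlier value $\mu_j$ by at most $\rho$, so
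$$U_j\le\mu_j+\rho-d+\sigma\le\mu_j+D-g-2\sigma.$$

Consider $q$ consecutive values $U_{j+1},\dots,U_{j+q}$. Since $\mu$ is nonincreasing, each of them is at most $\mu_j+D-g-2\sigma$. Their residues leave no gap longer than $g+\sigma$, so the largest and the smallest differ by at least $D-g-\sigma$. Consequently $\mu_{j+q}\le\mu_j-\sigma$.

It follows that $\mu_L\le-\sigma\lfloor L/q\rfloor$. Since also $X_{2n}\le\mu_L+\rho$, we obtain
$$X_{2n}+\frac\sigma qL\le\rho+\sigma.\tag{6}$$
The left side of (6) is an affine function of $\mathbf z$. At $\mathbf z=\mathbf f$ it equals $n\sigma^2/(qd)$, which exceeds $\rho+\sigma$ for large $n$. Take $\pi$ to be its linear part. $\square$

For $D=1$, the optimal radius is thus $1+(p-1)/q$ when $d=p/q$ in lowest terms, and $1+d$ when $d$ is irrational. As a function of $d\in(0,1)$, it is discontinuous at every rational point. It tends to $2$ as $d\to1$.

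The planar upper bound of Traub, Vargas Koch, and Zenklusen rests on the following result [15, Theorem 2.11]. Partition an ordered set into non-interleaving parts, each with a rational demand. Fix a fractional choice of one element from each part, and rational costs on the elements. Then some integral choice of no greater cost has demand-weighted deviation at most $2d_{\max}$ on every circular interval.

**Corollary 6.3.** *The factor $2$ in this statement cannot be replaced by any smaller constant, even for two demand values with ratio arbitrarily close to one.*

*Proof.* Apply Theorem 6.2 with $d=N-1$, $D=N$, and $\rho=2N-3$ for an integer $N\ge2$, choosing $\sigma$ rational. On the set $\{1,\dots,2k\}$, use the nested parts $\{i,2k+1-i\}$ with demands $d_i$, and give element $i\le k$ the share $f_i$. Put costs $-\pi$ on the first half and zero on the second. Every integral choice of no greater cost deviates by more than $2N-3$ on some interval of the first half. Let $N\to\infty$. $\square$

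*Remark 2.* Theorem 6.2 concerns matrices, and we do not realize $I_k$ by a flow. It shows that a better two-value bound for two-path flows must use more than total unimodularity. Corollary 6.3 shows that a better planar bound must use more than the discrepancy of all intervals.

## 7 Discussion and open problems

The charge for a second demand value does not disappear as the two values approach each other. A difference of $\varepsilon$ accumulates over $1/\varepsilon$ terminals into a constant. For totally unimodular matrices it costs a full second unit in the limit. For flows it costs at least $2-\sqrt3$.

**Open Problem 7.1** (the size of the jump). *Determine $\liminf_{\varepsilon\to0}C(\varepsilon)$. It lies in $[3-\sqrt3,\,2]$. By Theorem 5.1, a larger lower bound needs different graphs or different costs.*

**Open Problem 7.2** (other ratios). *Does the two-value constant for flows also jump at $d/D=1/2$? The matrix constant does, by Theorem 6.2, but Theorem 4.1 produces a jump only at ratio one.*

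**Open Problem 7.3** (all crossing spines). *Is $3-\sqrt3$ the optimal constant for crossing spines with arbitrary demands and arbitrary costs? If so, the worst case for this planar class is approached by demands that are almost equal.*
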